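# A Short Convergence Proof for Linearized ADMM on a Three-Block Nonconvex Problem Under the Kurdyka–Łojasiewicz Property

Claude

*Autonomous unpublished manuscript*

**ABSTRACT** Zhang, Yang, Wang and Chen proved that, for suitable parameters, a bounded sequence generated by their linearized alternating direction method of multipliers (ADMM) has finite length and converges to a critical point, provided that a certain potential is a Kurdyka–Łojasiewicz (KL) function. We give a simpler proof. Augmented Lagrangians with different penalty parameters are the same function in different affine coordinates, so the KL hypothesis can be moved to whichever penalty makes the descent estimate easiest. Two inequalities and a telescoping sum then finish the argument. We assume two proper lower semicontinuous blocks with positive definite proximal terms, and a third block with a Lipschitz gradient and identity coefficient matrix. The proof covers every dual step size in $(0,2)$ when the penalty exceeds an explicit threshold, which is no larger than the original one. It needs only one cluster point and the KL property of some augmented Lagrangian at that point.

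**INDEX TERMS** Alternating direction method of multipliers, augmented Lagrangian, finite length, Kurdyka–Łojasiewicz property, nonconvex optimization.

## I. INTRODUCTION

Separating the moving objects of a blurred and noisy video from its background leads to problems of the form

$$\min_{x,y,z}\ f(x)+g(y)+h(z)\quad\text{s.t.}\quad Ax+By+z=b. \tag{1}$$

Here $f$ and $g$ are proper lower semicontinuous functions on Euclidean spaces, and $h$ is differentiable with an $L$-Lipschitz gradient, $L>0$. We write

$$v=(x,y,z),\qquad \omega=(v,\lambda),\qquad K=[A\ \ B\ \ I],$$

$$H(v)=f(x)+g(y)+h(z),\qquad e(v)=Kv-b.$$

For any real $\rho$, the augmented Lagrangian with penalty $\rho$ is

$$\mathcal L_\rho(\omega)=H(v)-\langle\lambda,e(v)\rangle+\frac\rho2\|e(v)\|^2. \tag{2}$$

ADMM with three blocks can diverge even on convex problems [5]. A smooth last block and a large penalty lead to convergence results without convexity, as in Li and Pong [8] and Wang et al. [12]. Yang et al. [13] allowed dual step sizes up to the golden ratio by adding a multiple of $\|e\|^2$ to the augmented Lagrangian. Step sizes in $(0,2)$ were treated by Gonçalves et al. [6], who proved complexity bounds, and by Boţ and Nguyen [4] and Yashtini [14], who proved convergence under KL hypotheses on modified augmented Lagrangians. Hien et al. [7] analyzed an inertial variant, with convergence of the whole sequence for the unit step size.

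Zhang et al. [15] linearized the first two subproblems so that they become proximal steps for $f$ and $g$. Their method is the following.

---

**Algorithm 1 (LADMM)**

**Input** A point $\omega^0$ and positive numbers $\alpha,\beta,r,s$. Set $P=rI-\beta A^TA$ and $Q=sI-\beta B^TB$.

**For** $k=0,1,\dots$, compute

$$x^{k+1}\in\arg\min_x\Big\{\mathcal L_\beta(x,y^k,z^k,\lambda^k)+\tfrac12\|x-x^k\|_P^2\Big\}, \tag{3a}$$

$$y^{k+1}\in\arg\min_y\Big\{\mathcal L_\beta(x^{k+1},y,z^k,\lambda^k)+\tfrac12\|y-y^k\|_Q^2\Big\}, \tag{3b}$$

$$z^{k+1}\in\arg\min_z\ \mathcal L_\beta(x^{k+1},y^{k+1},z,\lambda^k), \tag{3c}$$

$$\lambda^{k+1}=\lambda^k-\alpha\beta\,e(v^{k+1}). \tag{3d}$$

---

Their main result [15, Theorem 19] assumes that $g$ is convex and continuous, that $P,Q\succ0$, and that

$$0<\alpha<\frac{1+\sqrt5}{2},\qquad \beta>\Big(\frac12+\sqrt{\frac14+\frac{2c}{\alpha}}\Big)L,\qquad c=\max\Big\{1,\frac{\alpha^3}{1+\alpha-\alpha^2}\Big\}. \tag{4}$$

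It concerns the potential

$$m(\omega)=\mathcal L_\beta(\omega)+\theta(\alpha)\beta\|e(v)\|^2, \tag{5}$$

where $\theta(\alpha)$ is an explicit constant. The theorem states that if $\{\omega^k\}$ is bounded and $m$ is a KL function, then $\{\omega^k\}$ has finite length and converges to a critical point of $m$.

Because the hypothesis names $m$, the proof in [15] establishes descent for exactly the weight $\theta(\alpha)$, and much of its length comes from this. We show that the weight does not matter: shifting the multiplier by a multiple of $e(v)$ turns any $\mathcal L_\rho$ into any other. We may therefore choose a weight for which one short estimate controls the whole step, multiplier included. A single quadratic lower bound then gives the subgradient estimate, the convergence of the values and the criticality of cluster points.

Section II fixes the definitions. Section III contains the proof, and recovers the theorem of [15] as Corollary 9. Section IV compares the argument with earlier ones and credits what it borrows. Section V concludes.

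## II. PRELIMINARIES

Norms are Euclidean, and $\|u\|_M^2=u^TMu$ for a symmetric matrix $M$.

**Definition 1 ([11]):** Let $F$ be proper and lower semicontinuous, and let $F(u)$ be finite. A vector $\zeta$ is a Fréchet subgradient of $F$ at $u$ if

$$F(u')\ge F(u)+\langle\zeta,u'-u\rangle+o(\|u'-u\|).$$

The limiting subdifferential $\partial F(u)$ consists of all limits of Fréchet subgradients at points $u^j\to u$ with $F(u^j)\to F(u)$. In particular, it contains the Fréchet subgradients at $u$.

We use three elementary rules [11, Exercise 8.8, Proposition 10.5, Exercise 10.7]:

- $\partial(F+G)=\partial F+\nabla G$ if $G$ is continuously differentiable.
- The subdifferential of a separable sum is the product of the subdifferentials.
- $\partial(F\circ S)(u)=J^T\partial F(Su)$ if $S$ is an invertible affine map with linear part $J$.

The first two rules give

$$\partial\mathcal L_\rho(\omega)=\big(\partial H(v)-K^T\lambda+\rho K^Te(v)\big)\times\{-e(v)\}.$$

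Hence the following notion does not depend on $\rho$.

**Definition 2:** A point $\omega$ is *critical* if $0\in\partial\mathcal L_\rho(\omega)$, that is, if

$$A^T\lambda\in\partial f(x),\qquad B^T\lambda\in\partial g(y),\qquad \lambda=\nabla h(z),\qquad e(v)=0.$$

**Definition 3 ([1]):** A proper lower semicontinuous function $F$ has the *KL property* at a point $u^*$ with $\partial F(u^*)\ne\emptyset$ if there are $\eta>0$, a neighborhood $U$ of $u^*$, and a continuous concave function $\varphi:[0,\eta)\to[0,\infty)$ such that:

(i) $\varphi(0)=0$, and $\varphi$ is continuously differentiable on $(0,\eta)$ with $\varphi'>0$;

(ii) every $u\in U$ with $0<F(u)-F(u^*)<\eta$ satisfies

$$\varphi'\big(F(u)-F(u^*)\big)\operatorname{dist}\big(0,\partial F(u)\big)\ge1.$$

If this holds at every point where $\partial F$ is nonempty, $F$ is a *KL function*.

We also use two standard facts. The function $h+\frac L2\|\cdot\|^2$ is convex. A $\mu$-strongly convex function $F$ with minimizer $\bar u$ satisfies $F(u)\ge F(\bar u)+\frac\mu2\|u-\bar u\|^2$.

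## III. CONVERGENCE ANALYSIS

**Assumption 4:** Put $q=|1-\alpha|$. We assume:

(i) $f$ and $g$ are proper and lower semicontinuous, and $\nabla h$ is $L$-Lipschitz;

(ii) $P\succ0$ and $Q\succ0$;

(iii) $0<\alpha<2$, $\beta>0$, and $(1-q)^2\beta(\beta-L)>2\alpha L^2$.

Condition (iii) implies $q<1$ and $\beta>L$.

Let $\{\omega^k\}$ be any sequence satisfying (3). As usual, terms that do not involve the variable being minimized are dropped from the subproblems. Thus $H(v^k)$ is finite for $k\ge1$, whatever the starting point. We write

$$e^k=e(v^k),\qquad \Delta\omega^k=\omega^k-\omega^{k-1},\qquad d_k=\|\Delta\omega^k\|,$$

and use $\Delta$ in the same way for each block. The optimality condition of (3c) and the update (3d) read

$$\nabla h(z^k)=\lambda^{k-1}-\beta e^k,\qquad \Delta\lambda^k=-\alpha\beta e^k\qquad(k\ge1). \tag{6}$$

The first lemma frees us from the particular potential (5).

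**Lemma 5:** Let $\omega^*$ be critical. If $\mathcal L_\rho$ has the KL property at $\omega^*$ for one real $\rho$, then $\mathcal L_\sigma$ has it for every real $\sigma$.

*Proof:* The affine map

$$S(v,\lambda)=\Big(v,\ \lambda-\frac{\sigma-\rho}{2}\,e(v)\Big)$$

is invertible and fixes $\omega^*$. By (2), $\mathcal L_\sigma=\mathcal L_\rho\circ S$. If $J$ is the linear part of $S$, the chain rule gives

$$\operatorname{dist}\big(0,\partial\mathcal L_\rho(S\omega)\big)\le\|J^{-1}\|\operatorname{dist}\big(0,\partial\mathcal L_\sigma(\omega)\big).$$

So if $(\eta,U,\varphi)$ works for $\mathcal L_\rho$ in Definition 3, then $(\eta,S^{-1}U,\|J^{-1}\|\varphi)$ works for $\mathcal L_\sigma$. $\square$

Next we choose a convenient penalty.

**Lemma 6:** Under Assumption 4, there are $\sigma\ge\beta$ and $\delta>0$ such that

$$\mathcal L_\sigma(\omega^k)-\mathcal L_\sigma(\omega^{k+1})\ge\delta\,d_{k+1}^2\qquad(k\ge1). \tag{7}$$

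*Proof:* We add the effects of the four updates on $\mathcal L_\beta$. For (3a) and (3b), compare the minimizer with the previous iterate. For (3c), use that the objective is $(\beta-L)$-strongly convex. For (3d), use linearity in $\lambda$. The result is

$$\begin{aligned}\mathcal L_\beta(\omega^k)-\mathcal L_\beta(\omega^{k+1})\ge{}&\tfrac12\|\Delta x^{k+1}\|_P^2+\tfrac12\|\Delta y^{k+1}\|_Q^2\\&+\tfrac{\beta-L}{2}\|\Delta z^{k+1}\|^2-\alpha\beta\|e^{k+1}\|^2.\end{aligned} \tag{8}$$

Subtracting two consecutive instances of (6) gives

$$e^{k+1}=(1-\alpha)e^k-\tfrac1\beta\big(\nabla h(z^{k+1})-\nabla h(z^k)\big).$$

Hence $\|e^{k+1}\|\le q\|e^k\|+\frac L\beta\|\Delta z^{k+1}\|$. By convexity of the square, with weights $q$ and $1-q$,

$$q\|e^k\|^2-\|e^{k+1}\|^2\ge-\frac{L^2}{(1-q)\beta^2}\|\Delta z^{k+1}\|^2. \tag{9}$$

Assumption 4(iii) says exactly that we can choose $\tau$ with

$$\frac{\alpha\beta}{1-q}<\tau<\frac{(1-q)\beta^2(\beta-L)}{2L^2}.$$

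Set $\sigma=\beta+2q\tau$, so that $\mathcal L_\sigma=\mathcal L_\beta+q\tau\|e\|^2$. Adding $\tau$ times (9) to (8), we obtain

$$\begin{aligned}\mathcal L_\sigma(\omega^k)-\mathcal L_\sigma(\omega^{k+1})\ge{}&\tfrac12\|\Delta x^{k+1}\|_P^2+\tfrac12\|\Delta y^{k+1}\|_Q^2\\&+\Big(\frac{\beta-L}{2}-\frac{\tau L^2}{(1-q)\beta^2}\Big)\|\Delta z^{k+1}\|^2\\&+\big((1-q)\tau-\alpha\beta\big)\|e^{k+1}\|^2.\end{aligned}$$

All four quadratic forms are positive definite, and $e^{k+1}=-\Delta\lambda^{k+1}/(\alpha\beta)$. This proves (7). $\square$

We keep this $\sigma$ from now on. The last lemma records what minimality in (3) says about $\mathcal L_\sigma$.

**Lemma 7:** Under Assumption 4, there are $C>0$ and vectors $\zeta^k$ with $\|\zeta^k\|\le Cd_k$ such that, for all $k\ge1$ and all $\omega$,

$$\mathcal L_\sigma(\omega)\ge\mathcal L_\sigma(\omega^k)+\langle\zeta^k,\omega-\omega^k\rangle-C\|\omega-\omega^k\|^2. \tag{10}$$

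In particular, $\zeta^k\in\partial\mathcal L_\sigma(\omega^k)$.

*Proof:* The point $x^k$ minimizes $f+p$, where $p$ is a quadratic with Hessian $rI$. Therefore

$$f(x)\ge f(x^k)-\langle\nabla p(x^k),x-x^k\rangle-\tfrac r2\|x-x^k\|^2.$$

The same holds for $g$ and $h$, with $s$ and $\beta$ in place of $r$. Adding the three inequalities gives

$$H(v)\ge H(v^k)+\langle\xi^k,v-v^k\rangle-\tfrac12\max\{r,s,\beta\}\|v-v^k\|^2, \tag{11}$$

where

$$\xi^k=\begin{pmatrix}A^T\big(\lambda^{k-1}-\beta e(x^k,y^{k-1},z^{k-1})\big)-P\Delta x^k\\ B^T\big(\lambda^{k-1}-\beta e(x^k,y^k,z^{k-1})\big)-Q\Delta y^k\\ \lambda^{k-1}-\beta e^k\end{pmatrix}.$$

By (6), $e^k=O(d_k)$, and the other two residuals differ from $e^k$ by $O(d_k)$. Thus $\xi^k=K^T\lambda^k+O(d_k)$, with constants independent of $k$.

The remaining part of $\mathcal L_\sigma$, namely $-\langle\lambda,e(v)\rangle+\frac\sigma2\|e(v)\|^2$, is a fixed quadratic in $\omega$. Adding its Taylor expansion at $\omega^k$ to (11) gives (10) with

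$$\zeta^k=\big(\xi^k-K^T\lambda^k+\sigma K^Te^k,\ -e^k\big)=O(d_k).\qquad\square$$

**Theorem 8:** Suppose that Assumption 4 holds and that $\{\omega^k\}$ has a cluster point $\omega^*$. Then $\omega^*$ is critical. If, in addition, $\mathcal L_\rho$ has the KL property at $\omega^*$ for some real $\rho$, then

$$\sum_{k=0}^\infty\|\omega^{k+1}-\omega^k\|<\infty\qquad\text{and}\qquad\omega^k\to\omega^*.$$

*Proof:* Let $\omega^{k_j}\to\omega^*$. By (7), the values $\mathcal L_\sigma(\omega^k)$, $k\ge1$, decrease to a limit $E$. Lower semicontinuity gives $E\ge\mathcal L_\sigma(\omega^*)>-\infty$, so $d_k\to0$ by (7). Letting $k=k_j\to\infty$ in (10), we get

$$\mathcal L_\sigma(\omega)\ge E-C\|\omega-\omega^*\|^2\qquad\text{for all }\omega.$$

Taking $\omega=\omega^*$ shows that $E=\mathcal L_\sigma(\omega^*)$. The same inequality then says that $0$ is a Fréchet subgradient at $\omega^*$, so $\omega^*$ is critical.

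Now assume the KL hypothesis. By Lemma 5, $\mathcal L_\sigma$ has the KL property at $\omega^*$, with some $\eta$, some $\varphi$, and a ball of radius $\varepsilon>0$ as neighborhood. Put

$$a_k=\mathcal L_\sigma(\omega^k)-E,\qquad R_k=d_k+\frac C\delta\,\varphi(a_k),$$

considering only indices so large that $a_k<\eta$. Then $R_k\ge0$ and $R_k\to0$. We claim that

$$\|\omega^k-\omega^*\|<\varepsilon\quad\Longrightarrow\quad d_{k+1}\le R_k-R_{k+1}. \tag{12}$$

If $a_k=0$, then $d_{k+1}=R_{k+1}=0$ by (7), and the claim is clear. If $a_k>0$, the KL inequality and Lemma 7 give $C\varphi'(a_k)d_k\ge1$. In particular $d_k>0$, and concavity together with (7) yields

$$\frac C\delta\big(\varphi(a_k)-\varphi(a_{k+1})\big)\ge C\varphi'(a_k)\,d_{k+1}^2\ge\frac{d_{k+1}^2}{d_k}\ge2d_{k+1}-d_k.$$

Rearranging gives (12).

Choose $N$ among the $k_j$ with $\|\omega^N-\omega^*\|+R_N<\varepsilon$. By (12) and the triangle inequality, the quantity $\|\omega^k-\omega^*\|+R_k$ cannot increase at a step where it is below $\varepsilon$. It therefore stays below $\varepsilon$ for all $k\ge N$. Summing (12) gives $\sum_{k>N}d_k\le R_N$. The sequence is thus Cauchy, and its limit is the cluster point $\omega^*$. $\square$

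**Corollary 9 ([15, Theorem 19]):** Suppose that Assumption 4(i)–(ii) and (4) hold, that $\{\omega^k\}$ is bounded, and that the potential $m$ in (5) is a KL function. Then $\{\omega^k\}$ has finite length and converges to a critical point of $m$.

*Proof:* Condition (4) gives $\beta(\beta-L)>2cL^2/\alpha$. Assumption 4(iii) follows once we know that $c\ge\alpha^2/(1-q)^2$. For $\alpha\le1$, the right side equals $1$. For $\alpha>1$, the identity

$$\alpha(2-\alpha)^2-(1+\alpha-\alpha^2)=(\alpha-1)^3$$

gives $c\ge\alpha^3/(1+\alpha-\alpha^2)\ge\alpha^2/(2-\alpha)^2$, as required.

The bounded sequence has a cluster point, which is critical by Theorem 8. Hence $m$ has the KL property there. Since $m=\mathcal L_\rho$ with $\rho=(1+2\theta(\alpha))\beta$, the second part of Theorem 8 applies. $\square$

**Remark 10:** Convexity of $g$ was not used. When $g$ is convex, $Q\succ0$ can be weakened to $sI\succ\frac\beta2B^TB$, the condition appearing in [15, Assumption 10(iv)]. Indeed, (3b) is then $s$-strongly convex, so (8) holds with $Q$ replaced by $Q+sI=2(sI-\frac\beta2B^TB)$. The rest of the proof is unchanged.

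**Remark 11:** The theorem fails for $\alpha=2$, whatever the penalty. If $f,g,h,A,B,b$ all vanish, then every $\mathcal L_\rho$ is a polynomial, hence a KL function, and $\lambda^{k+1}=(1-\alpha)\lambda^k$. For $\alpha=2$ and $\lambda^0\ne0$, the iterates are bounded and do not converge.

## IV. COMPARISON WITH EARLIER PROOFS

The table shows what happens to each part of the original argument.

| Task | In [15] | Here |
|---|---|---|
| Descent | Lemmas 11–13, treating $\alpha\le1$ and $\alpha>1$ separately | Lemma 6, with no cases |
| Bounding the multiplier step by the primal step | Lemma 15, again in two cases | Not needed |
| Subgradient bound, convergence of values, criticality | Lemmas 16–18 | Inequality (10) and its limit |
| Making the KL inequality uniform over all cluster points | Lemmas 9 and 18 | Not needed |
| Changing the weight in the potential | Not used | Lemma 5 |

The closest earlier proof is that of Yang et al. [13], from which the form of the potential (5) comes. It also treats two ranges of $\alpha$ and uses the uniformized KL lemma of [3]. Boţ and Nguyen [4] use both devices, with a potential that involves the previous iterate. Yashtini [14] handles all step sizes at once, but works with a modified augmented Lagrangian and has separate lemmas for the subgradient bound, the convergence of values and criticality. The papers [4] and [14] allow more general matrices than (1), which accounts for part of their length.

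Several ingredients of our proof are known:

- The plan of combining descent, a subgradient bound and the KL inequality is that of Attouch, Bolte and Svaiter [2]. The second half of the proof of Theorem 8 is their argument at a single cluster point, arranged around the quantity $R_k$. Li and Pong [8] used that argument for ADMM.
- Estimate (8) is standard. Estimate (9), the constant $\alpha/(1-q)^2$ and the range $0<\alpha<2$ appear, in other notation, in [4], [6] and [14]. Leaving slack in the weight also occurs in [14].
- Moving a KL hypothesis from one function to another has precedents. Li and Pong [9] transfer KL exponents to potential functions. For a different class of ADMM problems, Lin et al. [10] assume a KL exponent only for the objective, at one cluster point.

Our contribution is the use of Lemma 5 to separate the function that is assumed to be KL from the function that is shown to decrease, and the short proof that results. The identity behind that lemma is elementary, but we have not seen it used for this purpose.

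## V. CONCLUSION

Under Assumption 4, a sequence generated by LADMM has finite length and converges to a critical point as soon as it has a cluster point at which some $\mathcal L_\rho$ has the KL property. One may take the potential of [15], the augmented Lagrangian used by the algorithm, or the ordinary Lagrangian $\mathcal L_0$, since these hypotheses are equivalent. The proof consists of one change of variables, the inequalities (7) and (10), and a telescoping sum.

## REFERENCES

[1] H. Attouch, J. Bolte, P. Redont, and A. Soubeyran, "Proximal alternating minimization and projection methods for nonconvex problems: An approach based on the Kurdyka–Łojasiewicz inequality," *Math. Oper. Res.*, vol. 35, no. 2, pp. 438–457, 2010.

[2] H. Attouch, J. Bolte, and B. F. Svaiter, "Convergence of descent methods for semi-algebraic and tame problems: Proximal algorithms, forward–backward splitting, and regularized Gauss–Seidel methods," *Math. Program.*, vol. 137, pp. 91–129, 2013.

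[3] J. Bolte, S. Sabach, and M. Teboulle, "Proximal alternating linearized minimization for nonconvex and nonsmooth problems," *Math. Program.*, vol. 146, pp. 459–494, 2014.

[4] R. I. Boţ and D.-K. Nguyen, "The proximal alternating direction method of multipliers in the nonconvex setting: Convergence analysis and rates," arXiv:1801.01994, 2018.

[5] C. Chen, B. He, Y. Ye, and X. Yuan, "The direct extension of ADMM for multi-block convex minimization problems is not necessarily convergent," *Math. Program.*, vol. 155, pp. 57–79, 2016.

[6] M. L. N. Gonçalves, J. G. Melo, and R. D. C. Monteiro, "Convergence rate bounds for a proximal ADMM with over-relaxation stepsize parameter for solving nonconvex linearly constrained problems," arXiv:1702.01850, 2017.

[7] L. T. K. Hien, D. N. Phan, and N. Gillis, "Inertial alternating direction method of multipliers for non-convex non-smooth optimization," arXiv:2102.05433, 2021.

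[8] G. Li and T. K. Pong, "Global convergence of splitting methods for nonconvex composite optimization," *SIAM J. Optim.*, vol. 25, no. 4, pp. 2434–2460, 2015.

[9] G. Li and T. K. Pong, "Calculus of the exponent of Kurdyka–Łojasiewicz inequality and its applications to linear convergence of first-order methods," *Found. Comput. Math.*, vol. 18, pp. 1199–1232, 2018.

[10] H. Lin, J. Yang, S. Chen, and S. Ma, "Fixed-parameter ADMM for nonconvex nonsmooth optimization," arXiv:2612.33172, 2026.

[11] R. T. Rockafellar and R. J.-B. Wets, *Variational Analysis*. Berlin, Germany: Springer, 1998.

[12] Y. Wang, W. Yin, and J. Zeng, "Global convergence of ADMM in nonconvex nonsmooth optimization," *J. Sci. Comput.*, vol. 78, no. 1, pp. 29–63, 2019.

[13] L. Yang, T. K. Pong, and X. Chen, "Alternating direction method of multipliers for a class of nonconvex and nonsmooth problems with applications to background/foreground extraction," *SIAM J. Imag. Sci.*, vol. 10, no. 1, pp. 74–110, 2017.

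[14] M. Yashtini, "Multi-block nonconvex nonsmooth proximal ADMM: Convergence and rates under Kurdyka–Łojasiewicz property," *J. Optim. Theory Appl.*, 2021, arXiv:2009.04014.

[15] C. Zhang, Y. Yang, Z. Wang, and Y. Chen, "A linearized alternating direction method of multipliers for a special three-block nonconvex optimization problem of background/foreground extraction," *IEEE Access*, 2020.
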